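# Blind Extraction with Blending Mixing Vector: Bounds on the Number of Identifiable Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The CvxCSV model of Blind Source Extraction (BSE) describes a moving source by a mixing vector that blends two fixed vectors. Its Cramér–Rao-induced bound (CRIB) can be finite even for a circular Gaussian source. We ask how many different sources with a finite CRIB one circular Gaussian mixture can contain. We consider $d$ sensors and $T\ge3$ blocks with nonsingular covariance matrices and distinct, known blending weights. The number is at most $d^2$, and this value is attained when $T=3$. When $T\ge d+2$, sources whose separating vectors span $n$ dimensions number at most $n+\lfloor n^2/4\rfloor$, which is sharp for every $n<d$. The overall maximum is then $d^2/4+O(d)$, compared with $d$ in the static model. In particular, for $T\ge4$, $d+1$ motionless sources with suitable variances produce $\lfloor(d+1)^2/4\rfloor$ identifiable moving sources, none of which is physically present.

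## 1. Introduction

Independent Component Extraction (ICE) looks for a linear combination of sensor signals that is independent of the remaining background. Such a combination is usually taken to be a physical source. For static determined mixtures, this reading is justified by the classical identifiability results for non-Gaussian and for non-stationary Gaussian signals [1, 2]. In the static model, $d$ sensors never yield more than $d$ identifiable sources.

The Constant Separating Vector (CSV) model extends ICE to moving sources [3, 4]. Čmejla, Koldovský, Kautský and Adali [5] restricted it to mixing vectors that travel along a segment, obtaining CvxCSV. They found that the CRIB on the interference-to-signal ratio (ISR) can then be finite for a circular Gaussian source. Bounds and identifiability conditions for doubly non-stationary mixtures were later derived in [6]. These analyses examine the Fisher Information Matrix (FIM) at one solution. They do not tell how many other solutions fit the same data equally well.

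This paper counts the solutions of CvxCSV that have a finite CRIB, a question that appears not to have been raised. For circular Gaussian mixtures with distinct blending weights, their maximum number grows quadratically with $d$. It equals $d^2$ for three blocks, and we determine it to within $\lfloor d/2\rfloor$ for at least $d+2$ blocks. An exact fit and a finite CRIB therefore do not certify that the extracted source exists, however many blocks are observed.

The three-block problem is related to the 2D eigenvalue problem of Su, Lu and Bai [7], whose complex version generically has $d(d-1)$ solutions [8]. We borrow from that work the interpretation of solutions as critical points of a determinantal curve. The bound for many blocks needs a different argument. Its outer induction is modelled on the usual proof of Mantel's theorem on triangle-free graphs.

## 2. Model

### 2.1. Mixture with blending mixing vector

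Let $d\ge2$ sensors record $T\ge3$ blocks of $N_b$ samples, and let the blending weights $\lambda_1,\dots,\lambda_T\in[0,1]$ be known and distinct. In CvxCSV [5], a sample from block $t$ has the form

$$x_t=a(\lambda_t)s_t+y_t,\qquad a(\lambda)=u+\lambda v,\qquad s_t=w^Hx_t,\qquad w^Ha(\lambda)\equiv1 .$$

Here $w\in\mathbb C^d$ is the separating vector, $s_t$ is the source and $y_t$ is the background. A polynomial of degree at most one is called *affine*, and so is the sequence of its values at $\lambda_1,\dots,\lambda_T$.

### 2.2. Statistical model

The samples are independent, zero-mean and circular Gaussian, with positive definite covariance $C_t$ in block $t$. The source and the background are independent exactly when

$$C_tw=\pi_t\,a(\lambda_t),\qquad \pi_t=w^HC_tw,\qquad t=1,\dots,T. \tag{1}$$

A *component* is a vector $w\neq0$, taken up to scale, for which $C_tw/\pi_t$ is affine. The sequence of variances $\pi_t$ is its *envelope*. Every component gives an exact CvxCSV description of the same distribution.

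### 2.3. FIM

The unknown parameters are $w$ (with its scale fixed), $u$, $v$, the envelope and the background covariances. A component is *identifiable* if the FIM at its parameters is nonsingular. In [5], the FIM is evaluated at $v=0$. We need it for general $v$.

For a given $w$, the matrix $C_t$ corresponds smoothly and bijectively to the triple $\pi_t$, $a_t=C_tw/\pi_t$, $C_t-\pi_ta_ta_t^H$. The model requires only that $a_t$ be affine. The FIM is the quadratic form $N_b\sum_t\operatorname{tr}[(C_t^{-1}\dot C_t)^2]$. Its null directions are thus the changes $\dot w=q$, with all $C_t$ held fixed, for which

$$\dot a_t=C_tq/\pi_t-2\operatorname{Re}(q^Ha_t)\,a_t$$

is affine. Every nonzero null direction changes $w$, so identifiability is equivalent to a finite CRIB. After dropping affine terms, we find that $w$ is identifiable if and only if

$$C_tq/\pi_t-2\operatorname{Re}(q^Hv)\,\lambda_t^2v\ \text{ is affine}\quad\Longrightarrow\quad q\in\mathbb Cw. \tag{2}$$

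Any $q$ can be multiplied by a phase so that $\operatorname{Re}(q^Hv)=0$. Hence an identifiable component satisfies

$$C_tq/\pi_t\ \text{ is affine}\quad\Longrightarrow\quad q\in\mathbb Cw. \tag{3}$$

In particular, different identifiable components have non-proportional envelopes.

## 3. Bounds on the number of identifiable components

Fix the weights, and let $M(d,T)$ be the largest number of identifiable components over all positive definite $C_1,\dots,C_T$. Both theorems hold for every choice of distinct weights.

**Theorem 1.** *For every $T\ge3$, $M(d,T)\le d^2$. For $T=3$, there are exactly $d^2$ identifiable components on a nonempty open set of covariance triples.*

**Theorem 2.** *Let $T\ge d+2$. A set of identifiable components that spans an $n$-dimensional space has at most*

$$\varphi(n)=n+\lfloor n^2/4\rfloor$$

*members, and this bound is attained for every $n<d$. Moreover,*

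$$\left\lfloor\frac{(d+1)^2}{4}\right\rfloor\le M(d,T)\le\varphi(d)=\left\lfloor\frac{(d+2)^2}{4}\right\rfloor-1, \tag{4}$$

*where the lower bound holds for all $T\ge4$.*

Theorem 1 is proved in Section 3.1, the upper bound of Theorem 2 in Sections 3.2–3.4, and the remaining claims in Section 3.5.

### 3.1. Three blocks

**Upper bound.** Change the basis so that $C_1=I$. Choose $c\in\mathbb R^3\setminus\{0\}$ with $\sum c_t=\sum c_t\lambda_t=0$; all its entries are nonzero. With sums over $t\le3$, put

$$L(\xi)=\sum\xi_tC_t,\qquad \Delta=\det L,\qquad D=\sum\lambda_t\xi_t\,\frac{\partial}{\partial\xi_t}.$$

Let $h$ be the product of the distinct irreducible factors of $\Delta$. Associate with a component $w$ the vectors $\xi=(c_t/\pi_t)_t$ and $\xi'=(\lambda_t\xi_t)_t$. By (1),

$$L(\xi)w=0,\qquad w^HL(\xi')w=0. \tag{5}$$

Let $z=\dim\ker L(\xi)$. By Rellich's theorem [7, Theorems 4.2 and 4.4], the $z$ eigenvalues $\tau_k(s)$ of $L(\xi+s\xi')$ that vanish at $s=0$ can be chosen analytic. Their derivatives at zero are the eigenvalues of the compression of $L(\xi')$ to $\ker L(\xi)$. Differentiating $h(\xi+s\xi'-\tau_k(s)e_1)=0$ gives

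$$Dh(\xi)=\tau_k'(0)\,\partial_1h(\xi),\qquad k=1,\dots,z.$$

If $Dh(\xi)\ne0$, the compression is a nonzero multiple of the identity, contrary to (5). So $\xi$ lies on both projective curves $\Delta=0$ and $Dh=0$. Its multiplicity on the first is at least $z$.

The curves have no common factor. An irreducible common factor $p$ would divide $Dp$, so that $Dp=\theta p$ for a constant $\theta$. Since $\Delta(e_t)\neq0$, the form $p$ contains each monomial $\xi_t^{\deg p}$. This would force $\theta=\lambda_t\deg p$ for all three $t$. Bézout's theorem now bounds the sum of $z$ over the distinct projective points $\xi$ by $d^2$.

It remains to show that at most $z$ identifiable components share one point. Scale them to have the same $\pi_1$ and $\pi_2$. Each then has $a(\lambda)=A(\lambda)w$, where $A$ is the affine matrix function with $A(\lambda_t)=C_t/\pi_t$ for $t=1,2$. They are therefore joint eigenvectors of the matrices $C_t^{-1}A(\lambda_t)$, $t\le T$, with eigenvalues $1/\pi_t$. Their envelopes differ, so they are linearly independent in $\ker L(\xi)$.

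**Attainability.** For $T=3$, the components are the critical points of

$$\Phi(w)=\sum c_t\log(w^HC_tw)$$

on complex projective space, and (2) says that the Hessian is nonsingular. Start from $C_t=\operatorname{diag}(e^{k\lambda_t})_{k=1}^d$. Then $\Phi$ depends only on the numbers $|w_k|^2$, and each $e_i$ is critical. For $i<j$,

$$\Phi(e_i+\zeta e_j)=\psi(|\zeta|^2),\qquad \psi(s)=\sum c_t\log\big(s+e^{(i-j)\lambda_t}\big).$$

We have $\psi(0)=\psi(\infty)=0$, and $\psi'$ has a nonzero numerator of degree at most one. So $\psi'$ has a simple positive zero, which gives a circle of critical points.

At any of these critical points, the derivative of $\Phi$ with respect to $|w_k|^2$ is $\chi(k)$, where $\chi(\theta)=\sum c_te^{\theta\lambda_t}/\pi_t$. A three-term exponential sum has at most two real zeros, counted with multiplicity. They are $i,i$ at $e_i$ and $i,j$ on the circle. Hence $\chi(k)\ne0$ outside the support of $w$. The $d$ points are thus nondegenerate, and the $\binom d2$ circles are nondegenerate in all transversal directions.

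Under a small perturbation of the $C_t$, the points persist. Near each circle, the implicit function theorem gives a closed curve on which the transversal derivatives vanish. A maximum and a minimum of $\Phi$ on this curve are two critical points. There are therefore at least $d+2\binom d2=d^2$ critical points.

Finally, a Hermitian change $Z$ of $C_1$ with $w^HZw=0$ changes the gradient by $c_1Zw/\pi_1$, which can be any vector orthogonal to $w$. By the parametric form of Sard's theorem, all critical points are nondegenerate for almost every perturbation. Nondegenerate critical points persist on an open set, and the upper bound makes their number exactly $d^2$. ∎

### 3.2. Rational form of the covariances

Let $T\ge d+2$, and let $X$ be a set of identifiable components spanning a space $S$ of dimension $n$. It is finite by Theorem 1. We refer to its members $w_i$ by their indices, and write $a_i(\lambda)$ and $\pi_{i,t}$ for their mixing vectors and envelopes. The *nullity* of a subset is its size minus its rank.

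We prove $|X|\le\varphi(n)$ by induction on $n$; the case $n\le1$ is trivial. Since $\varphi$ is superadditive, we may assume that $X$ is *indecomposable*: it has no partition into two nonempty sets whose spans form a direct sum.

Put $p_{ij}=w_i^Ha_j$, an affine function, and let a bar conjugate coefficients. By (1),

$$w_i^HC_tw_j=\pi_{j,t}\,p_{ij}(\lambda_t)=\pi_{i,t}\,\bar p_{ji}(\lambda_t). \tag{6}$$

Call $i\ne j$ *linked* if $p_{ij}\not\equiv0$. The relation is symmetric. Its graph is connected, because unlinked members are $C_1$-orthogonal.

**Lemma 1.** *There are real rational functions $f_i$ and a linear map $F(\lambda):S\to\mathbb C^d$, rational in $\lambda$, with the following properties:*

*(a) $Fw_i=f_ia_i$ for all $i\in X$.*

*(b) The form $x^HF(\lambda)y$ on $S$ is Hermitian for real $\lambda$ and positive definite at $\lambda_1$.*

*(c) If $q\in S$ and $Fq/f_i$ is affine, then $q\in\mathbb Cw_i$.*

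*Proof.* Links are of two kinds. If $p_{ij}$ vanishes at no $\lambda_t$, then $\pi_{i,t}/\pi_{j,t}$ agrees for all $t$ with the ratio $p_{ij}/\bar p_{ji}$. This ratio is a real function, since the quadratic $p_{ij}p_{ji}$ is real at three points. If $p_{ij}(\lambda_s)=0$, then also $p_{ji}(\lambda_s)=0$. The ratio is then a positive constant, and it agrees with $\pi_{i,t}/\pi_{j,t}$ for $t\ne s$.

There is a basis $B\subset X$ of $S$ whose link graph is connected. Indeed, if a connected independent set does not span $S$, some member outside its span is linked to a member inside its span. That member is then linked to the set itself and can be added to it.

Take a rooted spanning tree of $B$. Attach every other member $i$ to $B$ as a leaf, which is possible since $p_{ii}=1$. Define $f_i$ by multiplying the ratios along the tree, starting from $1$ at the root. Each $f_i$ is finite and positive at every $\lambda_t$. Define $F$ by (a) on $B$.

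Let $w_i=\sum_{j\in B}\gamma_jw_j$ with $i\notin B$. The tree on $B\cup\{i\}$ has $n$ edges; suppose that $k$ of them are of the second kind. By (1), the equality

$$f_ia_i=\sum_{j\in B}\gamma_jf_ja_j$$

holds at $T-k$ or more of the weights. Multiplying by the $n-k$ denominators turns it into a polynomial equation of degree at most $n-k+1<T-k$. It is therefore an identity, which proves (a).

Each $w_i$ is now an eigenvector of $C_t^{-1}F(\lambda_t)$, with eigenvalue $f_i(\lambda_t)/\pi_{i,t}>0$. By indecomposability, this eigenvalue does not depend on $i$. So $F(\lambda_t)$ is a positive multiple of $C_t$ on $S$, and (c) follows from (3).

For $i,j\in B$, the equality $f_jp_{ij}=f_i\bar p_{ji}$ holds at all $T$ weights and has degree at most $n$ after clearing denominators. It too is an identity, which proves (b). ∎

Write $\ell_\mu=\lambda-\mu$ for real $\mu$ and $\ell_\infty=1$. We regard these as linear forms on the projective line, so that $\ell_\infty$ has a zero at $\infty$. The symbol $\propto$ means equality up to a nonzero constant. By (c), $f_i/f_j$ is nonconstant for $i\ne j$. By (b), a linked pair therefore satisfies

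$$f_i/f_j\propto\ell_\mu/\ell_\nu,\qquad p_{ij}\propto\ell_\mu,\qquad p_{ji}\propto\ell_\nu,\qquad \mu\ne\nu. \tag{7}$$

### 3.3. Components with a common envelope factor

For a nonzero real rational function $\rho$, the *fan with base $\rho$* is the set of $i\in X$ such that $f_i\propto\rho\,\ell_{\mu_i}$ for some $\mu_i$. Within a fan, the points $\mu_i$ are distinct. The fans containing $j$ have bases $f_j/\ell_\nu$. By (7), they cover all members linked to $j$.

**Lemma 2.** *Fix $j$. For finitely many distinct $\nu$, let $Z_\nu$ be a subset of the fan with base $f_j/\ell_\nu$, with $j\in Z_\nu$. The nullity of $\bigcup Z_\nu$ is the sum of the nullities of the $Z_\nu$.*

*Proof.* For $x_\nu\in\operatorname{span}Z_\nu$, the function $Fx_\nu/f_j$ is a quadratic polynomial divided by $\ell_\nu$. Up to an affine term, it equals $r_\nu/\ell_\nu$ for finite $\nu$ and $r_\infty\lambda^2$ for $\nu=\infty$, with constant vectors $r_\nu$. If $\sum x_\nu\in\mathbb Cw_j$, all $r_\nu$ vanish. Lemma 1(c) then gives $x_\nu\in\mathbb Cw_j$. Thus the spans are independent modulo $w_j$, and the sets meet only in $j$. ∎

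**Lemma 3.** *(a) A nonempty subset of a fan with rank $r$ has at most $2r-1$ members.*

*(b) If three members of a fan are linearly dependent, then two of them are unlinked and the third has $\mu_i=\infty$.*

*Proof.* (a) The compression of $F/\rho$ to the span of the subset is a Hermitian $r\times r$ polynomial $Q=Q_0+\lambda Q_1+\lambda^2Q_2$ with $\det Q\not\equiv0$. For finite $\mu_i$, we have $Q(\mu_i)w_i=0$.

Suppose that some $\mu_i=\infty$. In a basis containing $w_i$, the corresponding row and column of $Q$ are affine, and their common entry is constant. Hence $\deg\det Q\le2r-2$, which gives the bound.

Otherwise, the bound can fail only if the $\mu_i$ are $2r$ simple zeros of $\det Q$. In that case $Q_2$ is invertible, and the residue of $Q^{-1}$ at $\mu_i$ is a multiple of $w_iw_i^H$. Since $w_i^HQw_i=f_i/\rho$ is affine, $w_i^HQ_2w_i=0$. The rational function $\operatorname{tr}(Q^{-1}Q_2)$ then has no poles but is asymptotic to $r/\lambda^2$ at infinity. This is impossible.

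(b) Scale the vectors so that $w_1+w_2+w_3=0$. Put $m_i=f_i/\rho$, and number the members so that $m_1$ and $m_2$ are nonconstant. By (7), $w_i^HFw_j=\rho\,g_{ij}m_im_j$ for $i\ne j$, with constants $g_{ij}=\bar g_{ji}$. Consequently,

$$1+g_{12}m_2+g_{13}m_3=0,\qquad m_3=m_1+m_2+2\operatorname{Re}(g_{12})\,m_1m_2 .$$

The first identity shows that $g_{12}$ is real, because $m_2,m_3$ form a real basis of the affine functions. Comparing degrees in the second gives $g_{12}=0$. The first then shows that $m_3$ is constant. ∎

### 3.4. Counting the components

Put $\delta_R=\varphi(n)-\varphi(n-R)$ for $R\le n$. This increases with $R$, and

$$\delta_2=n+1,\qquad\delta_3=\lfloor3n/2\rfloor+1,\qquad\delta_4=2n,\qquad\delta_5=\lfloor5n/2\rfloor-1 .$$

By induction, it suffices to find a subspace $H\subset S$ of codimension $R\ge1$ that contains all but at most $\delta_R$ members of $X$.

Suppose first that every fan is linearly independent. By (7), some $p_{ij}$ is nonconstant. Since $p_{jj}=1$, the space $H=\{x\in S:x^Ha_j\equiv0\}$ has codimension two. It misses only $j$ and the members linked to $j$. These are independent by Lemma 2, so there are at most $n<\delta_2$ of them.

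Otherwise, choose a dependent fan $K$ whose base $\rho$ has the largest degree, meaning numerator degree minus denominator degree. Let $r$ be its rank and $k=|K|-r$ its nullity. Let $K^\circ$ consist of the members that occur in some linear relation within $K$. Let $E$ consist of the members outside $K$ that are linked to a member of $K^\circ$. Put

$$H=\{x\in S:\ x^Ha_j\equiv0\text{ for all }j\in K^\circ\},\qquad R=\operatorname{codim}H,\qquad W=|K|+|E|.$$

All members outside $K\cup E$ lie in $H$, so we must show that $W\le\delta_R$.

The space $H$ is $C_1$-orthogonal to $K^\circ$, whence $R\ge\operatorname{rank}K^\circ\ge2$. The set $K^\circ$ also has nullity $k$. Lemma 3(a), applied to $K$ and to $K^\circ$, gives

$$|K|\le2r-1,\qquad k\le R-1. \tag{8}$$

**Step 1: the members of $E$.** Let $e\in E$ be linked to $i\in K^\circ$. Pairing $a_e$ with a relation that involves $w_i$ shows that $e$ is linked to another $j\in K^\circ$.

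By (7), $f_e/\rho\propto\ell_{\mu_i}\ell_\mu/\ell_\nu$. No factor cancels, since $\nu\ne\mu$ and $e\notin K$. The same holds with $j$ in place of $i$, so unique factorization gives

$$f_e\propto\rho\,\frac{\ell_{\mu_i}\ell_{\mu_j}}{\ell_\nu},\qquad \nu\ne\mu_i,\mu_j,\qquad p_{ei}\propto\ell_{\mu_j},\qquad p_{ej}\propto\ell_{\mu_i}. \tag{9}$$

It also shows that $e$ is linked to no third member of $K$. We call $\{i,j\}$ the *type* of $e$ and $\nu$ its *pole*. Together they determine $e$. The types that occur are the edges of a simple graph $G$ on $K^\circ$.

Any five or fewer members of $E$ with distinct types are independent modulo $H$. To see this, take a nontrivial combination of them. The types with nonzero coefficients form a graph with at most five edges, which has a vertex $j$ of degree one or two. By (9), pairing the combination with $a_j$ gives a nonzero function. Therefore

$$R\le4\quad\Longrightarrow\quad G\text{ has at most }R\text{ edges}. \tag{10}$$

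**Step 2: dependencies around one member.** For $j\in K$, let $E_j$ be the set of members of $E$ whose type contains $j$. Let $\beta_j$ be the nullity of $\{j\}\cup E_j$, and put $\beta=\sum_j\beta_j$.

Let $Z_\nu$ consist of $j$ and the members of $E_j$ with pole $\nu$. It lies in the fan with base $f_j/\ell_\nu$. The set $Z_\nu\setminus\{j\}$ is independent, because its member of type $\{i,j\}$ is the only one linked to $i$. So $Z_\nu$ has nullity at most one.

A dependent $Z_\nu$ has at least four members. If it had three, Lemma 3(b) would give $\nu=\infty$, since $j$ is linked to both of the others. Then $\mu_j\neq\infty$, and the fan with base $\rho\ell_{\mu_j}$ would be dependent. This contradicts the choice of $\rho$.

Lemma 2 now gives

$$\beta_j\le|E_j|/3,\qquad \beta_j=0\ \text{ unless $j$ has degree at least three in }G. \tag{11}$$

The fan $K$ has base $f_j/\ell_{\mu_j}$, and $\mu_j$ is not a pole of any member of $E_j$. By Lemma 2 again, $K\cup E_j$ has nullity $k+\beta_j$. Hence

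$$|E_j|-\beta_j\le n-r. \tag{12}$$

**Step 3: zeros of a determinant.** Let $n'\le n$ be the rank of $K\cup E$. Choose a basis $B_0\subset K\cup E$ of its span that contains $r$ members of $K$. For any basis $B'\subset K\cup E$ of the same span,

$$\det\big[w_l^HFw_i/\rho\big]_{l\in B_0,\,i\in B'}=\det[p_{li}]\prod_{i\in B'}\frac{f_i}{\rho}.$$

This function is nonzero, and changing $B'$ only multiplies it by a nonzero constant. On the projective line, $\det[p_{li}]$ is a form of degree $n'$ and each $f_i/\rho$ is homogeneous of degree one.

Multiply by the denominators $\ell_\nu$ of the $n'-r$ members of $B_0\cap E$. Taking $B'=B_0$ shows that the result is a nonzero form $\Theta$ of degree $3n'-r$.

For $j\in K$, take instead a maximal independent subset of $\{j\}\cup E_j$ and complete it to $B'$ by members of $B_0$. By (9), $\Theta$ vanishes at $\mu_j$ to order at least $1+|E_j|-\beta_j$. Summing over $j\in K$ yields

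$$|K|+2|E|-\beta\le3n-r. \tag{13}$$

**Step 4: the four cases.**

*Case $R\ge5$.* By (11), $\beta\le2|E|/3$. Then (13) and (8) give $4W\le9n-3r+|K|\le9n-3$. As $n\ge5$, we obtain $W\le(5n-3)/2\le\delta_5\le\delta_R$.

*Case $R=4$.* By (10), at most one vertex of $G$ has degree at least three. Hence $\beta\le|E|/3$, and (13) gives $5W\le9n-3r+2|K|<10n$. Thus $W\le\delta_4$.

*Case $R=3$.* Here $k\le2$. If $\beta=0$, then (13) gives $2W\le3n+k\le3n+2$. If $\beta>0$, then $G$ consists of three edges at one vertex $j$, so $E=E_j$. By (11) and (12), $W\le r+2+\frac32(n-r)\le\frac32n+1$. In both cases, $W\le\delta_3$.

*Case $R=2$.* Here $|K^\circ|=3$ and $k=1$. The graph $G$ has at most two edges, so $\beta=0$ and $E=E_j$ for some $j$. By (12), $W\le n+1=\delta_2$.

This completes the induction and proves the upper bounds in Theorem 2. ∎

### 3.5. Attainability and special cases

The following constructions work for every $T\ge4$. If $m$ is a nonconstant affine function with no zero in $[0,1]$, then $1,\lambda,\lambda^2,1/m$ are linearly independent on any four weights. Consequently, a quadratic plus $\gamma/m$ can be affine on the weights only if $\gamma=0$. We use this to check (2).

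Given disjoint index sets $I$ and $J$, put

$$m_k=\alpha_k+\lambda\quad(k\in I),\qquad m_k=\alpha_k+1-\lambda\quad(k\in J),$$

where the $\alpha_k>0$ are distinct within each set. The zeros of the $m_k$ are distinct, and $m_i+m_j$ is constant for $i\in I$, $j\in J$.

**Motionless sources.** Let $b_1,\dots,b_{d+1}$ span $\mathbb C^d$ and sum to zero. Split the indices as evenly as possible into $I$ and $J$. Independent Gaussian sources with constant mixing vectors $b_k$ and variances $1/m_k(\lambda_t)$ give

$$C_t=\sum_k b_kb_k^H/m_k(\lambda_t). \tag{14}$$

For $i\in I$ and $j\in J$, define $w$ by $b_i^Hw=1$, $b_j^Hw=-1$ and $b_k^Hw=0$ otherwise. Then (1) holds with

$$\pi=\frac{m_i+m_j}{m_im_j},\qquad a=\frac{m_jb_i-m_ib_j}{m_i+m_j}.$$

Here $a$ is affine, with $v\propto\sum_{k\ne i,j}b_k\neq0$.

Up to affine terms, the expression in (2) is a combination of the independent vectors $b_k$, $k\ne i,j$. Its coefficients have the form $\gamma_k(b_k^Hq)/m_k+\theta\lambda^2$ with $\gamma_k\ne0$. If it is affine, then $b_k^Hq=0$ for these $k$, so $q\in\mathbb Cw$.

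We have found $|I||J|=\lfloor(d+1)^2/4\rfloor$ identifiable components, which proves the lower bound in (4). Each is the difference of two motionless sources.

**Sharpness of $\varphi(n)$.** Let $n<d$. Split $\{1,\dots,d\}$ into $I$ and $J$ so that $\{1,\dots,n\}$ is divided as evenly as possible. With $b=e_1+\dots+e_n$ and a small $\epsilon>0$, take

$$C_t=\operatorname{diag}\big(1/m_k(\lambda_t)\big)+\epsilon\,(e_db^T+be_d^T).$$

The vectors $e_k$, $k\le n$, are components with $\pi=1/m_k$. The vectors $e_i-e_j$, with $i\in I$, $j\in J$ and $i,j\le n$, are components with $\pi\propto1/(m_im_j)$.

For any of these, entry $l$ of the expression in (2) is $q_l/(m_l\pi)$ plus a quadratic. If the expression is affine, $q$ therefore vanishes outside the support of $w$. For $w=e_i-e_j$, the last entry is then $\epsilon(q_i+q_j)/\pi$, which forces $q_i+q_j=0$. All $\varphi(n)$ components are thus identifiable, and they span $n$ dimensions. This completes the proof of Theorem 2. ∎

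Two special cases show that both ends of (4) occur.

First, **$M(2,T)=2$ for $T\ge4$.** Three identifiable components in $\mathbb C^2$ would be indecomposable, and by the first case of Section 3.4 they would form a fan. In the numbering of Lemma 3(b), $w_1^Ha_1=1$ and $w_2^Ha_1=0$, so $a_1$ is constant. Then $Fw_1/f_3$ is affine, contrary to Lemma 1(c).

Second, **$M(3,T)=5$ for $T\ge5$.** Let $P=(1+\lambda)/3$ and $Q=(2+\lambda)/5$, and let $C_t$ be the value at $\lambda_t$ of

$$\begin{pmatrix}1&P&Q\\P&P&PQ\\Q&PQ&Q\end{pmatrix}.$$

This is the second-moment matrix of $(1,\eta_1,\eta_2)$ for independent Bernoulli variables with means $P$ and $Q$, so it is positive definite. The vectors $e_1$, $e_2$, $e_3$, $e_1-e_2$ and $e_1-e_3$ satisfy (1).

For $w=e_1$, we may take $q_1=0$ in (2). The coefficient of $\lambda^2$ gives $q_2/3=q_3/5=\theta$, where $\theta=2\operatorname{Re}(q_2/3+q_3/5)$. Hence $\theta=0$ and $q=0$.

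For $w=e_2$, we may take $q_2=0$. The absence of a pole at $\lambda=-1$ gives $q_1+q_3/5=q_1+q_3=0$, so $q=0$. The other three cases follow by exchanging or complementing the Bernoulli variables, since the zeros of $P$, $1-P$, $Q$ and $1-Q$ are distinct.

## 4. Numerical evaluation

Table 1 compares the bounds with static ICE. In the static model, the $p_{ij}$ in (6) are constants. Components with non-proportional envelopes are then uncorrelated, which limits their number to $d$.

| Sensors $d$ | 2 | 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|---|
| Static ICE | 2 | 3 | 4 | 5 | 8 | 16 |
| CvxCSV, $T=3$ | 4 | 9 | 16 | 25 | 64 | 256 |
| CvxCSV, $T\ge d+2$ | 2 | 5 | 6–8 | 9–11 | 20–24 | 72–80 |

*Table 1. Maximum number of identifiable Gaussian components.*

Theorem 2 covers the dimensions used in [5], namely $d=5$ and $T=10$ with equally spaced weights. Take (14) with $\alpha_k=1,2,3$ in each of the two groups. The sources in each group then have mean variances $0.700$, $0.407$ and $0.288$.

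The nine components constructed above fit CvxCSV exactly, and each has a CRIB proportional to $1/N_b$. Measured against the stronger of its two physical sources, however, each has an ISR of $0$, $-1.5$, $-2.4$ or $-3.9$ dB, whatever the number of samples.

## 5. Conclusion

For circular Gaussian mixtures, CvxCSV can have quadratically many identifiable components. The maximum is $d^2$ for three blocks and $d^2/4+O(d)$ for at least $d+2$ blocks. In the second regime, two groups of motionless sources, one fading out while the other fades in, come within $\lfloor d/2\rfloor$ of the upper bound. The three-block examples are stable under perturbation. The examples with more blocks use specially shaped envelopes, and we do not claim that they are typical.

Two questions remain open. We have not closed the gap in (4) for $d\ge4$. For $4\le T\le d+1$, we have shown only that $M(d,T)$ lies between $\lfloor(d+1)^2/4\rfloor$ and $d^2$.
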